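# Metric Anomaly Detection via One Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the false alarm bound of Kontorovich, Hendler and Menahem for the proximity classifier in a doubling metric space. If $N$ balls of radius $\gamma/2$ cover the space, then the false alarm rate after $n$ examples satisfies $\mathbf E[e^{n\,\mathrm{FA}}]\le 2^N$, because this expectation is bounded by a sum of at most $2^N$ terms, none exceeding $1$. Their main theorem follows by Markov's inequality and their risk bound by Jensen's, in both cases without the factors logarithmic in $n$. The printed theorem needs a lower bound on the sample size, and we show that the one used here is within half a percent of the weakest possible.

## 1 Introduction

One-class classification is the task of learning a decision rule from normal examples alone. In a metric space, the most direct rule raises an alarm whenever a new point is farther than $\gamma$ from every training point. If anomalies keep a distance greater than $\gamma$ from all normal points, this rule catches every one of them. What remains is to bound how often it raises a *false alarm* on a normal point.

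The main theorem of Kontorovich, Hendler and Menahem [9, Theorem 1] is such a bound. Its proof represents the classifier by a Lipschitz function, quotes an estimate of the fat-shattering dimension of Lipschitz classes [7], and then quotes a margin-based generalization theorem [2].

None of these steps is needed. Once the space is covered by small balls, false alarms can occur only in the balls that the sample missed, and one can sum over all possibilities for that collection of balls. The argument takes a few lines and gives a stronger bound.

**Related work.** The simplest earlier route to the theorem that we know of is through Maurer [11, Theorem 2.2(ii)]; see also [12]. He uses a martingale tail inequality to compare the false alarm rate with the number of sample points that are far from all their predecessors. That number is at most $N$, which gives the bound $(2N+4(e-2)\ln(1/\delta))/n$. A related sequential argument appears in property testing [1]. Alternatively, greedy nets are stable compression schemes [8], so the generalization theorem of [5] applies. The order of our bound is thus already available. Our proof needs no martingale inequality, conditioning or compression theorem, and its constants are smaller.

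Passing to a cover by small cells is standard. It is used to bound the expected uncovered mass in [3] and [15, Lemma 19.2], and fine deviation bounds for the discrete missing mass are developed in [14]. One can also require that every sufficiently heavy cell be hit, as [6] does in Euclidean space. That argument is elementary, but its rate $N\log(N/\delta)/n$ multiplies $\log(1/\delta)$ by $N$, so it does not yield the theorem of [9].

Our ingredients are classical. Covering by repeated halving is routine in doubling spaces [10]. The counting step is the finite-class "Occam" argument of Blumer et al. [4], applied to unions of balls and written as an exponential moment, as is common in the PAC-Bayesian literature that began with [13]. Our contribution is the observation that these two steps prove the whole theorem.

**Definitions and notation.** Let $(\mathcal X,d)$ be a metric space of diameter $0<\Delta<\infty$. Balls are closed, and $d(x,S)=\inf_{y\in S}d(x,y)$. Let $\lambda$ be the least integer such that, for every $r$, each ball of radius $r$ lies in a union of at most $\lambda$ balls of radius $r/2$. We assume $\lambda<\infty$ and write $\mathrm{ddim}(\mathcal X)=\log_2\lambda$.

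**Paper outline.** Section 2 contains the proof, its consequence for the risk, and examples showing why the original bound needs a condition on $n$. Section 3 concludes.

## 2 Theoretical results

### 2.1 Preliminaries

In the model of [9], the space is split into normal points $\mathcal X_+$ and anomalies $\mathcal X_-$, at distance greater than $\gamma>0$ from each other. The sample $S=\{X_1,\dots,X_n\}$ consists of $n\ge1$ independent draws from a Borel probability measure $P$ concentrated on $\mathcal X_+$. The *proximity classifier* $f_{n,\gamma}$ declares $x$ anomalous exactly when $d(x,S)>\gamma$. Its false alarm rate is the random variable
$$\mathrm{FA}(f_{n,\gamma})=P\{x: d(x,S)>\gamma\}.$$
We write $\Pr$ and $\mathbf E$ for probability and expectation over the sample, and fix $\delta\in(0,1)$.

### 2.2 Known separation distance

**Theorem 1.** *Let $N=\lceil4\Delta/\gamma\rceil^{\mathrm{ddim}(\mathcal X)}$. For every $n\ge1$,*
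$$\mathbf E\big[e^{n\,\mathrm{FA}(f_{n,\gamma})}\big]\le2^N. \tag{1}$$
*Consequently, with probability at least $1-\delta$,*
$$\mathrm{FA}(f_{n,\gamma})\le\frac{N\ln2+\ln(1/\delta)}{n}. \tag{2}$$

*Proof.* The space is a ball of radius $\Delta$. Halving the radius $k=\lfloor\log_2\lceil4\Delta/\gamma\rceil\rfloor$ times covers it by at most $\lambda^k\le N$ balls of radius $\Delta/2^k\le\gamma/2$. Fix this cover, and let $W$ be the union of those of its balls that contain no sample point.

A point outside $W$ shares a ball with a sample point, so it is within $\gamma$ of $S$. Hence $\mathrm{FA}(f_{n,\gamma})\le P(W)$.

The set $W$ has at most $2^N$ possible values $A$. The event $W=A$ requires all $n$ sample points to avoid $A$, so its probability is at most $(1-P(A))^n\le e^{-nP(A)}$. Therefore
$$\mathbf E\big[e^{n\,\mathrm{FA}(f_{n,\gamma})}\big]\le\sum_A e^{nP(A)}\Pr[W=A]\le\sum_A1\le2^N.$$
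By Markov's inequality, $e^{n\,\mathrm{FA}(f_{n,\gamma})}\le2^N/\delta$ with probability at least $1-\delta$, which is (2). □

*Remark 1.* The same proof works when $N$ is the size of any cover of $\mathcal X_+$ by Borel sets of diameter at most $\gamma$. The sets may overlap.

Recovering the original statement is now a comparison of constants.

**Corollary 1 ([9, Theorem 1]).** *Let $D=\lceil8\Delta/\gamma\rceil^{\mathrm{ddim}(\mathcal X)+1}$ and $n\ge D/92$. With probability at least $1-\delta$,*
$$\mathrm{FA}(f_{n,\gamma})\le\frac{2\big(D\log_2(34en/D)\log_2(578n)+\log_2(4/\delta)\big)}{n}. \tag{3}$$

*Proof.* We have $\log_2(34en/D)\ge\log_2(34e/92)>1/162$ and $\log_2(578n)>9$, so
$$2D\log_2(34en/D)\log_2(578n)>D/9. \tag{4}$$
If $\Delta\le\gamma$, there are no false alarms and (3) holds. Otherwise $\lceil8\Delta/\gamma\rceil\ge9$, so $N\le D/9$. Since also $\ln(1/\delta)\le2\log_2(4/\delta)$, the bound (2) implies (3). □

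*Remark 2.* Theorem 1 of [9] is printed with no condition on $n$, and read literally it is false for small samples (Section 2.4). The condition $n\ge D/92$ includes the entire large-sample regime used in [9], since the right side of (3) still exceeds $1$ at $n=\lfloor D\rfloor$. The bound (2) holds for all $n$.

### 2.3 Risk

When $\gamma$ is known, no anomaly is missed, and the risk of [9] reduces to $\mathrm{Risk}(\gamma)=\mathbf E[\mathrm{FA}(f_{n,\gamma})]$. Theorem 2 of [9] integrates a tail bound to obtain $\mathrm{Risk}(\gamma)\le A_{n,\gamma}+B_n$ for large $n$, where
$$A_{n,\gamma}=\frac{2D\log_2(34en/D)\log_2(578n)+4}{n},\qquad B_n=\frac{2}{n\ln2}.$$
This too can be read off from (1).

**Theorem 2.** *For every $n\ge 1$, we have $\mathrm{Risk}(\gamma)\le(N\ln2)/n$. If $n\ge D/92$, then also $\mathrm{Risk}(\gamma)\le A_{n,\gamma}$.*

*Proof.* Jensen's inequality and (1) give $e^{n\,\mathrm{Risk}(\gamma)}\le2^N$. The second claim follows from (4), since either $\Delta\le\gamma$ and the risk is zero, or $N\le D/9$. □

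### 2.4 Small samples

This subsection is not used in the proofs above. It shows that the constant $92$ in Corollary 1 cannot be raised to $34e=92.42\ldots$

**Proposition 1.** *Without the hypothesis $n\ge D/92$, the conclusion of Corollary 1 can fail. It can fail even when $n\ge D/(34e)$, so that all the logarithms in (3) are nonnegative.*

*Proof.* Take $q\ge2$ points at mutual distance $1$, exactly one of them anomalous, and let $\gamma=1/2$. Then $\Delta=1$, $\lambda=q$ and $D=16q^4$. For $q=2$, $n=1$ and $\delta=1/2$, the right side of (3) is negative. This proves the first claim.

For the second, let $q$ be large and $n=\lceil D/(34e)\rceil$, so that $q\le n\le q^4$. Give $r=q-2$ normal points mass $1/(2n)$ each, and put the remaining mass on the last normal point. Let $Z$ count the points among these $r$ that the sample misses. Then
$$\frac r2\le r\Big(1-\frac1{2n}\Big)^n=\mathbf E[Z]\le\frac r4+\frac{3r}4\Pr[Z>r/4].$$
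So with probability at least $1/3$,
$$\mathrm{FA}(f_{n,\gamma})\ge\frac Z{2n}>\frac{q-2}{8n}. \tag{5}$$
On the other hand, $\ln x\le x-1$ gives
$$D\log_2(34en/D)\le\frac{34en-D}{\ln2}<\frac{34e}{\ln2}<134.$$
For $\delta=1/4$, the right side of (3) is therefore at most $(268\log_2(578q^4)+8)/n$. For large $q$ this is less than $(q-2)/(8n)$, so (3) fails with probability at least $1/3>\delta$. □

## 3 Discussion and future work

Both guarantees of [9] for a known separation distance follow from the single inequality (1). The resulting bounds lose both factors logarithmic in $n$, and the exponent of $\Delta/\gamma$ drops from $\mathrm{ddim}(\mathcal X)+1$ to $\mathrm{ddim}(\mathcal X)$. The derivation of (5) works for every $n\ge q\ge3$, so the linear dependence on the size of the cover in Remark 1 is optimal.

We have not treated the case of unknown $\gamma$. Theorem 1 does not use the separation assumption, so it controls false alarms at any fixed radius. The missed-anomaly term proposed heuristically in [9] would require a separate argument.
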